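# Sharp limits on response-guided sign filters for prespecified directional FDR control in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoff filters, including the recent response-guided filter, control the prespecified directional false discovery rate by applying Selective SeqStep+ to statistics whose null signs are conditionally independent and positive with probability at most $c$. We ask how many discoveries such statistics can produce in the fixed-design Gaussian linear model, however they are built. For every full-rank design we give a convex program, with value $\mathcal C_N$, for a large target of $N$ discoveries. If $\mathcal C_N\le(1-\varepsilon)N$, every such procedure misses the target with probability bounded away from zero, for any $c$ and even if it is tuned to the true coefficients. If $\mathcal C_N\ge(1+\varepsilon)N$, a single procedure with $c$ near one meets the target with high probability, provided that the positive effects exceed a large multiple of the Bonferroni threshold and $n-2p$ exceeds a large multiple of $(N\log N)^2$. For multiple comparisons to a control, with many equal effects far above that threshold and a large enough sample, we also find the first-order limit at $c=1/2$. Knockoffs whose separation parameters are stopping times come arbitrarily close to it, while knockoff matrices chosen without the response do not. It is smaller than the limit over all $c$ by an unbounded factor.

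## 1 Introduction

An investigator who compares many treatments with one control usually wants only those that do better than the control. The direction is fixed in advance, and reporting a harmful treatment is as much an error as reporting an inert one.

We consider the model
$$
\mathbf y\sim\mathcal N(\mathbf X\beta,\sigma^2\mathbf I_n),
$$
where $\mathbf X$ is a fixed $n\times p$ matrix of rank $p$. Write
$$
\Sigma=\mathbf X^\top\mathbf X,\qquad \Omega=\Sigma^{-1},\qquad \theta=\beta/\sigma .
$$
The target sign is taken to be positive; other choices follow by negating columns. The prespecified directional false discovery rate (FDR) of a list $\hat{\mathcal S}$ is the expected fraction of its members with $\beta_j\le0$. It is to be kept below $\alpha\in(0,1)$, and we put $L=\log(1/\alpha)$.

Freestone, Tarr, Muller and Keich (2026) control this rate with knockoffs that are built after looking at a noisy copy of $\mathbf y$. That look lets them spend a shared separation budget on promising features. They suggest that a better rule for dividing the budget, or a better perturbation, could add more power. Their proof ends by checking one distributional property of the signs of their statistics. Any refinement that keeps this property keeps the guarantee, so we ask what the property itself allows.

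We first show that it forces a budget inequality, even when there is no knockoff matrix (Theorem 1). We then determine, to first order and for every design, how many discoveries can be made with probability close to one (Theorem 2). The upper bound has no conditions on the effects or on $n$. The matching construction needs strong effects and a large sample. Finally, we treat the fair coins used by existing single-knockoff filters. We give a finite-sample bound (Theorem 3) and show that its leading constant is exact for comparisons to a control with many equal, strong effects (Corollary 1).

### 1.1 Review of sign filters

A fixed-X knockoff matrix satisfies $\tilde{\mathbf X}^\top\tilde{\mathbf X}=\Sigma$ and $\mathbf X^\top\tilde{\mathbf X}=\Sigma-\operatorname{diag}(s)$. Its separation parameters $s\ge0$ must obey
$$
\operatorname{diag}(s)\preceq2\Sigma \tag{1}
$$
(Barber and Candès, 2015). The matrix is used to compute statistics $\mathbf W=(W_1,\dots,W_p)$ with the following property.

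**Assumption 1** (with constant $c\in(0,1)$). The pair $(V,\mathbf W)$ is computed from $\mathbf y$ and independent randomisation. The variable $V$ takes values in a standard Borel space and determines $|\mathbf W|$. For every $\beta$, given $V$ and the signs of $\{W_j:\beta_j>0\}$, the nonzero signs of $\{W_j:\beta_j\le0\}$ are independent, and each is positive with probability at most $c$.

With $V=|\mathbf W|$, this is Assumption 1 of Freestone et al. (2026) for the directional nulls. Their signed and response-guided filters satisfy it with $c=1/2$ and a richer $V$, once discarded statistics are set to zero (see their Proposition 1 and Lemma B4).

Put $\ell=\log\{c/(1-c)\}$. Order the nonzero statistics by decreasing magnitude, using $V$ to break ties. Let $R_i$ and $A_i$ count the positive and negative signs among the first $i$. This prefix *passes* if
$$
A_i+1\le\alpha e^{-\ell}R_i. \tag{2}
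$$
Selective SeqStep+ (SSS+) reports the positive statistics in the longest passing prefix. Under Assumption 1 it controls the prespecified directional FDR at level $\alpha$ (Barber and Candès, 2019; Freestone et al., 2026). We call any such procedure a **sign filter**.

Our upper bounds use Assumption 1 only at the true $\sigma$, and they allow the filter to be designed with the true $\beta$ in mind. Our constructions satisfy the assumption for every $\sigma$ and use neither parameter.

Section 2 states the general bounds and constructions. Section 3 evaluates them for comparisons to a control, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2 Methods

### 2.1 The budget of a sign filter

Under the true parameter, let
$$
\pi_j=\mathbb P(W_j>0\mid V),\qquad q_j=\mathbb P(W_j<0\mid V),\qquad \Delta_j=\{\log(\pi_j/q_j)-\ell\}_+,
$$
with $\Delta_j=0$ if $\pi_j=0$. Thus $\Delta_j$ measures how far the log-odds of a positive sign exceed the null bound. It vanishes when $\theta_j\le0$. Define
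$$
\Lambda(\pi,u)=\pi u+\log(1-\pi+\pi e^{-u}),
$$
which is nonnegative, and nondecreasing in $u\ge0$.

**Theorem 1.** *Under Assumption 1, all nonzero signs, null or not, are independent given $V$. Moreover, for every $t\in\mathbb R^p$,*
$$
\mathbb E\sum_{j:\,0<\theta_j<t_j}\Lambda\!\left(\pi_j,\ \Delta_j\frac{t_j}{\theta_j}\right)\le\frac12t^\top\Sigma t. \tag{3}
$$

We give the following explanation. Move the parameter along the ray from $\theta$ to $\theta-t$. By the time coordinate $j$ reaches zero, its log-odds must have dropped by $\Delta_j$. The log-likelihood ratio of each sign pattern is convex along the ray, up to a term common to all patterns, and this lets us extrapolate the drop by the factor $t_j/\theta_j$. The Gaussian likelihood can pay for only $t^\top\Sigma t/2$ in total.

### 2.2 The number of discoveries that can be made reliably

For $h>0$, let $\mathcal C(\alpha,h)$ be the supremum of $\sum_ja_j$ over $a\in[0,1]^p$ and $r\in[0,\infty)^p$, with $r_j=0$ whenever $\theta_j\le0$, subject to
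$$
\sum_ja_je^{-r_j\theta_j}\le\alpha\sum_ja_j, \tag{4}
$$
$$
\frac12\sum_{j,k\in A}a_jr_j\,\Omega_{jk}\,a_kr_k\le h\sum_{j\in A}a_j\qquad\text{for all }A\subseteq[p]. \tag{5}
$$
The program is convex in the variables $(a_j,a_jr_j)$. One may read $a_j$ as the chance that feature $j$ is listed and $r_j\theta_j$ as its excess log-odds. Constraint (4) then says that the list passes SSS+ on average.

Constraint (5) takes the place of (1). Indeed, for positive $s$, (1) says that $\frac12z^\top\Omega z\le\sum_jz_j^2/s_j$ for all $z$. With $s_j=a_jr_j^2/h$, constraint (5) asks for this only at the vectors $z_j=a_jr_j1\{j\in A\}$.

Put $\mathcal C_N=\mathcal C(\alpha,\log N)$ and $\zeta_j=\{\Omega_{jj}\log(2p)\}^{1/2}$. The Bonferroni threshold for $\theta_j$ is of order $\zeta_j$.

**Theorem 2.** *For $\alpha,\varepsilon\in(0,1)$ there are constants $C<\infty$ and $\delta_0>0$, depending only on $\alpha$ and $\varepsilon$, such that the following hold for every design and every $N\ge C$.*

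*(a) If $\mathcal C_N\le(1-\varepsilon)N$, then every sign filter, with any $c\in(0,1)$, has $\mathbb P(|\hat{\mathcal S}|\ge N)\le1-\delta_0$.*

*(b) Suppose $n\ge2p+C(N\log N)^2$. Then Algorithm 1, with tuning constants depending only on $\alpha$ and $\varepsilon$, is a sign filter. It has $\mathbb P(|\hat{\mathcal S}|\ge N)\ge1-\varepsilon$ at every $(\beta,\sigma)$ for which $\mathcal C_N\ge(1+\varepsilon)N$ and each positive $\theta_j$ is at least $C\zeta_j$.*

The ratio $\mathcal C_N/\log N$ is nonincreasing (Lemma A1). Under the conditions of (b), the two parts therefore locate a single threshold at $\mathcal C_N=N$.

The probability in (a) cannot be made to vanish. Take $e^\ell=\alpha p$ and let the signs be coin flips that ignore the data. All $p$ features are then reported with probability at least $e^{-1/\alpha}$.

### 2.3 A response-guided filter that meets the bound

Fix $\gamma\in(0,1)$. The $n\times p$ matrix with blocks $(\gamma\Sigma)^{1/2}$, $\{(1-\gamma)\Sigma\}^{1/2}$ and $0$ has Gram matrix $\Sigma$, so it is an orthogonal transform of $\mathbf X$. Applying that transform to $\mathbf y$ gives independent estimates
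$$
\hat\beta^{(1)}\sim\mathcal N(\beta,\sigma^2\Omega/\gamma),\qquad \hat\beta^{(2)}\sim\mathcal N(\beta,\sigma^2\Omega_\gamma),\qquad \Omega_\gamma=\Omega/(1-\gamma),
$$
and $n-2p$ coordinates of pure noise. Let $\nu=\lfloor(n-2p)/2\rfloor$, and let $\tilde\sigma^2$ be the mean square of $\nu$ noise coordinates. Our **guide** consists of $\tilde\sigma$ and $\tilde\theta=\hat\beta^{(1)}/\tilde\sigma$.

**Algorithm 1: Planned sign filter**

*Input:* the target $N$, the level $\alpha$, and constants $\gamma,K,\kappa$. Set $M=8/\gamma^3$, $\eta=\gamma/(10M)$, $B=8N\log N$ and $\ell=\log(N/M)$.

1. Compute the guide. Let $\hat b=\hat\beta^{(2)}/\tilde\sigma$. Let $U$ be the sum of squares of another $\nu$ noise coordinates, divided by $\tilde\sigma^2$.
2. By a fixed measurable rule, choose a *plan*: a set $S$ and a vector $r\ge0$ supported on $S$ with the properties below. If there is none, return $\emptyset$.
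   - (P1) $(1+\gamma)N\le|S|\le2N$ and $\sum_{j\in S}e^{-r_j\tilde\theta_j}\le(\alpha-\gamma)|S|$.
   - (P2) $r_j\tilde\theta_j\le K$ for all $j$, and $r_j=0$ unless $\tilde\theta_j\ge\kappa\zeta_j$.
   - (P3) $\frac12\sum_{j,k\in A}r_j(\Omega_\gamma)_{jk}r_k\le(1-\gamma)\ell|A|$ for all $A\subseteq S$.
3. For $x\in\{0,1\}^S$, let $r^x$ have entries $r_jx_j$, and put
$$
b^x=\hat b+\Omega_\gamma r^x,\qquad U^x=U-2\hat b^\top r^x-(r^x)^\top\Omega_\gamma r^x .
$$
4. Let $\mathsf P$ be the product law with $\mathsf P(x_j=0)/\mathsf P(x_j=1)=e^{\ell+r_j\tilde\theta_j}$. Let $\phi$ be the $\mathcal N(\tilde\theta,\Omega_\gamma)$ density and $\chi$ the $\chi^2_\nu$ density. Put $\underline\chi(u)=\min_{|u'-u|\le B}\chi(u')$ and $G=\{b:\max_jr_j|b_j-\tilde\theta_j|\le\eta\}$. Draw $x$ with probability
$$
\mathsf Q(x)=(1-\gamma)\,\mathsf P(x)\,1_G(b^x)\,\frac{\phi(b^x)\,\underline\chi(U^x)}{\phi(\hat b)\,\chi(U)}. \tag{6}
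$$
With the remaining probability, return $\emptyset$.
5. Set $W_j=1-2x_j$ on $S$ and $W_j=0$ elsewhere. Apply SSS+ with $c=1/(1+e^{-\ell})$.

In the first two steps, and in Step 4, returning $\emptyset$ means setting $\mathbf W=0$. The form of (6) makes the signs exactly independent under every $(\beta,\sigma)$. The main difficulty is to show that the probabilities in (6) sum to at most one. This is where (P3) is used (Lemma A3).

### 2.4 Fair coins and sequential knockoffs

For $c=1/2$ we can bound the expected number of discoveries directly. Define
$$
H=\frac{2}{(1-\alpha)L}\min\{t^\top\Sigma t:\ t_j\ge\theta_j\text{ whenever }\theta_j>0\},
$$
$$
w_+=\frac1{1-\alpha}+\frac1L,\qquad w_-=\frac1{1-\alpha}+\frac1{\alpha L},\qquad g(u)=\log(1+uw_+)+\alpha\log(1-uw_-).
$$

**Theorem 3.** *(a) Every sign filter with $c=1/2$ satisfies*
$$
\mathbb E|\hat{\mathcal S}|\le\frac{1+uH}{g(u)} \tag{7}
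$$
*for each $u\in(0,1/w_-)$ with $g(u)>0$. In particular, $\mathbb E|\hat{\mathcal S}|\le H+O_\alpha(\sqrt{1+H})$.*

*(b) There is $\xi_\alpha<1$, depending only on $\alpha$, such that (7) holds with $\xi_\alpha H$ in place of $H$ for every signed-knockoff filter whose knockoff matrix does not depend on $\mathbf y$. The same is true of the ordinary knockoff filter when $\beta\ge0$.*

The loss in (b) arises because a fixed $s_j$ produces log-odds of random size, whereas the efficient value is exactly $L$. We remove the loss by increasing $s_j$ until the evidence reaches that value.

Consider the subspace of $\mathbb R^n$ not used by the guide. A *query* $v\in\mathbb R^p$ is *feasible* if fewer than $\nu$ queries have been made and the sum of $vv^\top$ over all queries, including this one, is $\prec(1-\gamma)\Sigma$. In that case the subspace contains a unit vector $\mathbf u$, orthogonal to those used earlier, with $\mathbf X^\top\mathbf u=v$ (Appendix A.5). The *answer* is $\mathbf u^\top\mathbf y$.

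**Algorithm 2: Sequential knockoff filter**

*Input:* the level $\alpha$, a fraction $\gamma$, a step $\delta>0$, a horizon $T$ and a boundary $\lambda>L$.

1. Compute the guide and set $\mathbf W=0$.
2. Visit the features with $\tilde\theta_j>0$ in decreasing order of $\tilde\theta_j$. For feature $j$, repeatedly query $(\delta/\tilde\theta_j)\mathbf e_j$ and add $\delta/\tilde\sigma$ times the answer to $W_j$. Move on when $|W_j|\ge\lambda/2$, or after $T$ queries.
3. Stop at the first infeasible query, or when all these features have been visited. Apply SSS+ with $c=1/2$.

Suppose feature $j$ used the vectors $\mathbf u_1,\dots,\mathbf u_{\tau_j}$. The columns $\tilde{\mathbf X}_j=\mathbf X_j-2(\delta/\tilde\theta_j)\sum_i\mathbf u_i$ form a knockoff matrix with $s_j=2\tau_j\delta^2/\tilde\theta_j^2$. Each separation parameter is thus a multiple of a stopping time.

**Proposition 1.** *For every design with $n\ge2p+2$, Algorithm 2 is a sign filter with $c=1/2$.*

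### 2.5 Related literature

The closest work is that of Li and Fithian (2021). They bound the discoveries of any fixed-X knockoff filter whose separation parameters are chosen before seeing the response, even by an oracle. They call the resulting failure *whiteout*, and comparisons to a control are their main example. Our upper bounds also cover response-dependent constructions and statistics with no knockoff matrix, and they come with matching procedures. Spector and Janson (2022) improve the choice of $s$ from the design alone. Spector and Fithian (2024) optimise the statistics once the knockoffs are given.

Our constructions borrow several ideas. Guiding the construction by part of the response is due to Freestone et al. (2026), who also propose spreading the budget incrementally. The split in Section 2.3 is Gaussian data fission (Leiner et al., 2025), and Sarkar and Tang (2022) view knockoffs themselves as such a split. The stopping rule in Algorithm 2 is the sequential test of Wald (1945). Values $c\ne1/2$ occur in the original SSS+ and in multiple-competition methods (Emery et al., 2019).

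Some procedures control the FDR without being sign filters, notably those based on conditional calibration (Fithian and Lei, 2022; Luo, Fithian and Lei, 2022). Our bounds do not apply to them. Zhang (2026) shows that SSS+ itself can fail badly when the sign property is dropped.

## 3 Results

### 3.1 Multiple comparisons to a control

When $p$ equally replicated treatments share a control, the columns can be scaled so that
$$
\Omega=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top,\qquad 0<\rho<1 .
$$
Suppose that $k$ coordinates of $\theta$ equal $\mu$ and the others are at most zero. Define
$$
N_{\rm fair}=\frac{2\mu^2}{\rho(1-\alpha)L},\qquad N_{\rm all}=\frac{4\mu^2\log\mu}{\rho L^2}.
$$

**Corollary 1.** *Fix $\alpha,\rho,\varepsilon\in(0,1)$. Let $p\to\infty$ with $\mu^2/\log p\to\infty$ and $\mu^2\log\mu=o(k)$. The following hold for all large $p$.*

*(a) Every sign filter with $c=1/2$ has $\mathbb E|\hat{\mathcal S}|\le(1+\varepsilon)N_{\rm fair}$. For signed knockoffs chosen without the response, the bound is $(\xi_\alpha+\varepsilon)N_{\rm fair}$.*

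*(b) If $n\ge3p$, Algorithm 2, with tuning depending only on $\alpha$ and $\varepsilon$, makes at least $(1-\varepsilon)N_{\rm fair}$ true discoveries in expectation.*

*(c) Every sign filter, with any $c$, makes fewer than $(1+\varepsilon)N_{\rm all}$ discoveries with probability bounded away from zero.*

*(d) If $n\ge2p+\mu^4\log^5\mu$, Algorithm 1 with target $(1-\varepsilon)N_{\rm all}$ meets that target with probability at least $1-\varepsilon$.*

At $c=1/2$, response guidance can therefore beat even an oracle's choice of $s$. Letting $c$ approach one gains a further factor of $(1-\alpha)\log(\mu^2)/L$. Both limits are $o(k)$, although the Bonferroni procedure finds nearly all $k$ effects.

### 3.2 A finite-sample comparison

Li and Fithian (2021) consider $p=10^6$, $\rho=0.5$, $\alpha=0.05$ and nonzero effects of size $\mu=5.25$. They bound the expected number of knockoff discoveries by 387 analytically and by 84 using simulation.

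Here $H\le N_{\rm fair}<38.75$ and $g(0.06)>0.0487$. So (7) gives $\mathbb E|\hat{\mathcal S}|<69$. This holds for the ordinary knockoff filter and for every sign filter with $c=1/2$, including every response-guided one.

## 4 Discussion

Better guides, better perturbations and better rules for choosing $s$ all leave a filter subject to Theorems 2(a) and 3(a), as long as Assumption 1 is kept. In the setting of Corollary 1, Algorithm 2 already obtains essentially all that such changes can offer at $c=1/2$. A larger gain requires biased coins. Finding a fixed fraction of the effects reliably requires a procedure that is not a sign filter.

There are several limitations. Algorithm 1 establishes what is possible and is not a practical proposal: it involves exponentially many constraints and sign patterns, and its constants are large. Both power guarantees concern effects well above the Bonferroni threshold and need $n>2p$, although the upper bounds do not. Theorem 2 counts all discoveries and allows $c$ to depend on the target. We have not determined the exact limit for a general design at a fixed $c$, or for weaker effects.

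## Appendix A Proofs

We use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $e^z$ with probability at most $e^{-z}$.

### A.1 Proof of Theorem 1

Rescale so that $\sigma=1$, and let $Z=\mathbf X^\top(\mathbf y-\mathbf X\theta)\sim\mathcal N(0,\Sigma)$. The likelihood ratio of $\theta-t$ to $\theta$ is $\exp(-t^\top Z-t^\top\Sigma t/2)$. Fix a regular conditional distribution given $V$ under $\theta$. For each sign pattern $e$, put
$$
m_e(t)=\mathbb E\bigl[1\{\operatorname{sign}\mathbf W=e\}\,e^{-t^\top Z}\mid V\bigr],\qquad m(t)=\sum_em_e(t).
$$
Almost surely these functions are finite on $\mathbb Z^p$, and hence everywhere by convexity. Each $m_e$ is then real analytic, and is either identically zero or everywhere positive. By Bayes' formula, $m_e(t)/m(t)$ is the conditional probability of $e$ under $\theta-t$.

**Independence.** If $t_j>\theta_j$ for all $j$, every feature is null. So, almost surely, $m_e(t)/m(t)$ is the product of its marginals for all $t$ in a countable dense subset of this orthant. This is an identity between real analytic functions, so it holds for every $t$. Taking $t=0$ proves the first claim.

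In the same way, by continuity, the marginal probability $\pi_j(t)$ of a positive sign is at most $c$ whenever $t_j\ge\theta_j$. If $\pi_j>0$, the log-odds $\lambda_j(t)$ of $\pi_j(t)$ are therefore finite for all $t$, and
$$
\lambda_j(t)\le\ell\qquad\text{whenever }t_j\ge\theta_j. \tag{8}
$$

**Convexity.** For patterns of positive probability, $\psi_e(t)=\log\{m_e(t)/m_e(0)\}$ is convex and vanishes at zero. The product form gives
$$
\psi_e(t)=\psi(t)+\sum_{j:\,e_j=1}\{\lambda_j(t)-\lambda_j(0)\}, \tag{9}
$$
where $\psi$ does not depend on $e$.

Fix $t$, and let $I=\{j:0<\theta_j<t_j,\ \Delta_j>0\}$. For $j\in I$, put
$$
z_j=\frac{\theta_j}{t_j},\qquad u_j=\frac{\Delta_j}{z_j},\qquad \pi_j'=\frac{\pi_je^{-u_j}}{1-\pi_j+\pi_je^{-u_j}} .
$$
For $z\in[0,1]$, let $Q_z$ be the product law obtained from the conditional law of the signs by replacing $\pi_j$ with $\pi_j'$ for each $j\in I$ with $z_j\le z$. For $z>0$ define
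$$
F(z)=z^{-1}\sum_eQ_z(e)\,\psi_e(zt).
$$
For small $z$, Jensen's inequality gives $F(z)\ge-t^\top\mathbb E[Z\mid V]$. Between the points $z_j$, the function $F$ is nondecreasing, because each $\psi_e(zt)/z$ is. At $z=z_j$, by (8) and (9), coordinate $j$ contributes a jump of
$$
z_j^{-1}(\pi_j-\pi_j')\{\lambda_j(0)-\lambda_j(z_jt)\}\ge u_j(\pi_j-\pi_j').
$$

Another application of Jensen's inequality gives
$$
\log m(t)=\log\sum_eQ_0(e)e^{\psi_e(t)}\ge F(1)-\mathrm{KL}(Q_1\,\|\,Q_0).
$$
The divergence is a sum over $I$, with terms $-u_j\pi_j'-\log(1-\pi_j+\pi_je^{-u_j})$. Hence
$$
\log m(t)\ge-t^\top\mathbb E[Z\mid V]+\sum_{j\in I}\Lambda(\pi_j,u_j).
$$
Take expectations, and use $\mathbb EZ=0$ and $\mathbb E\log m(t)\le\log\mathbb E\,m(t)=t^\top\Sigma t/2$. ∎

### A.2 Key lemmas for Theorem 2

Write a sum of positive parts as a maximum over subsets, and then maximise over $t$. This shows that (5) is equivalent to
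$$
\sum_ja_j(r_jt_j-h)_+\le\tfrac12t^\top\Sigma t\qquad\text{for all }t\in\mathbb R^p. \tag{10}
$$
In particular, (5) survives any decrease of the $a_j$ or the $r_j$.

**Lemma A1.** *(i) For $z\ge1$, $\mathcal C(\alpha,h)\le\mathcal C(\alpha,zh)\le z\,\mathcal C(\alpha,h)$.*

*(ii) For $\alpha\in(0,1)$ and $\varepsilon>0$ there is $\gamma>0$ such that $\mathcal C(\alpha+\gamma,h)\le(1+\varepsilon)\,\mathcal C(\alpha-\gamma,h)$ for all $h$, $\mathbf X$ and $\theta$.*

*Proof.* (i) The first inequality is clear. If $(a,r)$ satisfies (5) at $zh$, then $(a/z,r)$ satisfies it at $h$.

(ii) Let $(a,r)$ be feasible at level $\alpha'=\alpha+\gamma$, and put $z_j=e^{-r_j\theta_j}\in(0,1]$. For small $u>0$, set
$$
a_j'=\frac{a_j(1-uz_j)}{(1+u)^2},\qquad r_j'=(1+u)r_j .
$$
Applying (10) at $(1+u)t$ shows that $(a',r')$ satisfies (10). Since $z+\log(1/z)\ge1$, we have $(1-uz)z^{1+u}\le ze^{-u}$. So $(a',r')$ satisfies (4) at level $e^{-u}\alpha'/(1-u\alpha')$. Its value is at least $(1-u)(1+u)^{-2}\sum_ja_j$.

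Choose $u$ so small that this factor is at least $1/(1+\varepsilon)$ and $e^{-u}<1-u\alpha$. Then choose $\gamma$ so small that the new level is at most $\alpha-\gamma$. ∎

For vectors $v_j$ and a set $A$, write $v_A=\sum_{j\in A}v_j$.

**Lemma A2** (Rounding). *Let $\gamma\in(0,1)$, $h\ge4/\gamma^4$ and $N\ge16/\gamma^2$. Let $a_j,z_j\in[0,1]$ and $\|v_j\|\le1$. Suppose $\sum_ja_j\le2N$ and $\sum_ja_j(v_j^\top w-h)_+\le\|w\|^2/2$ for all $w$. Then there is a set $S$ with*
$$
\Bigl||S|-\sum_ja_j\Bigr|\le2\gamma N,\qquad \sum_{j\in S}z_j\le\sum_ja_jz_j+\gamma N,
$$
*and $\frac12\|v_A\|^2\le(1+\gamma)^2(1-\gamma)^{-1}h|A|$ for all $A\subseteq S$.*

*Proof.* Let $I_j,I_j'$ be independent Bernoulli$(a_j)$ variables, and let $S_0=\{j:I_j=1\}$. Define
$$
Y=\max_{A\subseteq S_0}\left\{\frac{\|v_A\|^2}{2(1+\gamma)}-h|A|\right\}
=\sup_w\Bigl\{\sum_jI_j(v_j^\top w-h)_+-\frac{1+\gamma}2\|w\|^2\Bigr\}\ge0 .
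$$
By the hypothesis and Jensen's inequality,
$$
\mathbb EY\le\mathbb E\sup_w\Bigl\{\sum_j(I_j-I_j')(v_j^\top w-h)_+-\frac\gamma2\|w\|^2\Bigr\}.
$$

The signs of the nonzero $I_j-I_j'$ are independent and fair, so the contraction principle applies (Ledoux and Talagrand, 1991). We use it in this form. For independent fair signs $\epsilon_j$ and 1-Lipschitz functions $\varphi_j$, the quantity $\mathbb E\sup_w\{f(w)+\sum_j\epsilon_j\varphi_j(u_j(w))\}$ does not decrease when each $\varphi_j$ is replaced by the identity. This follows one coordinate at a time, by writing the average over $\epsilon_j$ as half a supremum over pairs $(w,w')$. It gives
$$
\mathbb EY\le\frac1{2\gamma}\,\mathbb E\Bigl\|\sum_j(I_j-I_j')v_j\Bigr\|^2\le\frac{2N}\gamma .
$$
By the Markov and Chebyshev inequalities, some realisation has $Y\le4N/\gamma$, with both $|S_0|$ and $\sum_{j\in S_0}z_j$ within $\gamma N$ of their means.

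From this $S_0$, successively remove sets $A_1,A_2,\dots$ that violate the last inequality of the lemma, until none remains. Call the remainder $S$. Let $A$ be a random union that includes each $A_i$ independently with probability $\gamma$. Then
$$
\mathbb E\|v_A\|^2\ge\gamma(1-\gamma)\sum_i\|v_{A_i}\|^2\ge2\gamma(1+\gamma)^2h\sum_i|A_i|,\qquad \mathbb E|A|=\gamma\sum_i|A_i| .
$$
Thus $Y\ge\gamma^2h\sum_i|A_i|$. At most $4N/(\gamma^3h)\le\gamma N$ indices were removed. ∎

**Lemma A3.** *If $N$ exceeds a constant depending only on $\gamma$ and $K$, then $\sum_x\mathsf Q(x)\le1$ for every plan and every $(\hat b,U)$ with $U>0$.*

*Proof.* If $b^x\in G$, then (P1)–(P3) give
$$
|U^x-U|=\bigl|(r^x)^\top\Omega_\gamma r^x-2(b^x)^\top r^x\bigr|\le2\ell|S|+2(K+\eta)|S|\le B. \tag{11}
$$
So $\underline\chi(U^x)\le\chi(U)$, and it remains to bound the Gaussian factor in (6).

Put $v_j=r_j\Omega_\gamma^{1/2}\mathbf e_j$, $v_x=\sum_jx_jv_j$ and $o_x=\Omega_\gamma^{-1/2}(b^x-\tilde\theta)=o_0+v_x$. Write $|x|=\sum_jx_j$. The set $\mathcal X=\{x:b^x\in G\}$ consists of those $x$ with $\max_j|v_j^\top o_x|\le\eta$. We may assume it is nonempty. Choose $x^*\in\mathcal X$ with $|x^*|$ smallest, and put $w=v_{x^*}$. For $x\in\mathcal X$,
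$$
\|v_x-w\|^2=\sum_j(x_j-x_j^*)\,v_j^\top(o_x-o_{x^*})\le2\eta(|x|+|x^*|)\le4\eta|x| .
$$
Consequently
$$
\log\frac{\phi(b^x)}{\phi(\hat b)}=\frac12\|v_x\|^2-o_x^\top v_x\le v_x^\top w-\frac12\|w\|^2+3\eta|x| .
$$
With $F_j(u)=\log\mathbb E_{\mathsf P}e^{ux_j}$, we obtain
$$
\sum_x\mathsf Q(x)\le(1-\gamma)\exp\Bigl\{\sum_{j\in S}F_j(v_j^\top w+3\eta)-\frac12\|w\|^2\Bigr\}. \tag{12}
$$

By (P3), for every $h>0$,
$$
\sum_{j\in S}(v_j^\top w-h)_+\le\max_{A\subseteq S}\Bigl\{\sqrt{2(1-\gamma)\ell|A|}\,\|w\|-h|A|\Bigr\}\le\frac{(1-\gamma)\ell}{2h}\|w\|^2. \tag{13}
$$
Also $F_j(0)=0$ and $0\le F_j'(u)\le\min(1,e^{u-\ell})$. With $h_1=(1-\gamma/2)\ell$, it follows that
$$
F_j(u+3\eta)\le5\eta e^{-\ell}+e^{3\eta-\gamma\ell/2}(u-\eta)_++(u-h_1)_+ .
$$
Sum over $S$, using (13) at $h=\eta$ and $h=h_1$, together with $|S|e^{-\ell}\le2M$. This gives
$$
\sum_{j\in S}F_j(v_j^\top w+3\eta)\le\gamma+\left\{\frac\ell\eta\,e^{3\eta-\gamma\ell/2}+\frac{1-\gamma}{1-\gamma/2}\right\}\frac{\|w\|^2}2 .
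$$
The expression in braces is at most one when $N$ is large. Then (12) is at most $(1-\gamma)e^\gamma\le1$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Put $\omega=e^{-\ell}$ and $N_1=\max(N,e^\ell/\alpha)$. By (2), a nonempty list has at least $e^\ell/\alpha$ members. So the events $|\hat{\mathcal S}|<N$ and $|\hat{\mathcal S}|<N_1$ coincide.

By Lemma A1(ii), choose $\gamma>0$ with $\alpha+2\gamma<1$ and $\mathcal C(\alpha+2\gamma,h)\le(1+\varepsilon/4)\,\mathcal C(\alpha,h)$ for all $h$. Let $\mathcal B$ be the longest prefix, possibly empty, with
$$
\sum_{j\in\mathcal B}q_j\le(\alpha+\gamma)\,\omega\sum_{j\in\mathcal B}\pi_j .
$$
This prefix is a function of $V$. Let $R_{\mathcal B}$ be its number of positive signs.

*Step 1: $R_{\mathcal B}$ is often below $N_1$.* If $\pi\in(0,1)$ has log-odds $\lambda$, then $-\log(1-\pi)\le\pi(\lambda_++2)$. For $\lambda\le0$, this follows from $\log(1+e^\lambda)\le e^\lambda\le2\pi$. For $\lambda>0$, the left side is $\pi\lambda$ plus the binary entropy of $\pi$. Since $\Lambda(\pi,u)\ge\pi u+\log(1-\pi)$, we get, for $z>1$,
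$$
\Lambda(\pi_j,z\Delta_j)\ge\pi_j\{(z-1)\Delta_j-\ell_+-2\}_+ .
$$
Put $D=\log(1/\gamma)$, $\Delta_j'=\min(\Delta_j,D)$ and $h=\ell_++2+D$. The right side is at least $\pi_j(z\Delta_j'-h)_+$, and this last quantity vanishes for $z\le1$. Theorem 1 therefore gives
$$
\mathbb E\sum_{j:\,\theta_j>0}\pi_j\bigl(\Delta_j't_j/\theta_j-h\bigr)_+\le\tfrac12t^\top\Sigma t\qquad\text{for all }t .
$$

Define $a_j=\mathbb E[\pi_j1\{j\in\mathcal B\}]$. If $a_j>0$ and $\theta_j>0$, let $r_j=\mathbb E[\pi_j\Delta_j'1\{j\in\mathcal B\}]/(a_j\theta_j)$; otherwise let $r_j=0$. By Jensen's inequality, $(a,r)$ satisfies (10). Using $\pi_je^{-\Delta_j}\le q_j/\omega$, the same inequality gives
$$
\sum_ja_je^{-r_j\theta_j}\le\mathbb E\sum_{j\in\mathcal B}\bigl(q_j/\omega+\gamma\pi_j\bigr)\le(\alpha+2\gamma)\sum_ja_j .
$$
Thus $\mathbb ER_{\mathcal B}=\sum_ja_j\le\mathcal C(\alpha+2\gamma,h)$.

Now $h\le\log N_1+2+D$, and $x/\log x$ increases for $x\ge e$. By Lemma A1(i), for large $N$,
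$$
\mathbb ER_{\mathcal B}\le\Bigl(1+\frac\varepsilon4\Bigr)\frac{\log N_1+2+D}{\log N}\,(1-\varepsilon)N\le\Bigl(1-\frac\varepsilon2\Bigr)N_1 .
$$
Hence $\mathbb P(R_{\mathcal B}<N_1)\ge\varepsilon/2$.

*Step 2: longer prefixes often fail.* Condition on $V$, and let $u=\gamma/\{3\max(1,\omega)\}$. With the sum taken over the first $i$ features in the ordering, put
$$
Y_i=\{1+u(\alpha+\gamma)\omega\}^{R_i}(1-u)^{A_i}\exp\Bigl[u\sum_j\{q_j-(\alpha+\gamma)\omega\pi_j\}\Bigr].
$$
The signs are independent by Theorem 1, so $Y_i$ is a supermartingale. If $i>|\mathcal B|$, the exponential factor exceeds one. If this prefix also passes, then $A_i\le\alpha\omega R_i-1$ and $R_i\ge1$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we find
$$
\log Y_i\ge u+R_i\bigl[\log\{1+u(\alpha+\gamma)\omega\}+\alpha\omega\log(1-u)\bigr]\ge u+\frac{u\omega\gamma}3\ge\frac{\gamma^2}9 .
$$
By Ville's inequality, no prefix longer than $\mathcal B$ passes, with conditional probability at least $1-e^{-\gamma^2/9}$.

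*Step 3.* Given $V$, this event and $\{R_{\mathcal B}<N_1\}$ are both decreasing in the independent signs. Decreasing events of independent variables are positively correlated (Harris, 1960). Together the two events imply $|\hat{\mathcal S}|<N_1$. So (a) holds with $\delta_0=(1-e^{-\gamma^2/9})\,\varepsilon/2$.

**Part (b).** We choose the constants in the order $\gamma_0$, $K$, $\gamma$, $\kappa$, $C$.

*Step 1: validity.* By Lemma A3 the algorithm is well defined. Condition on the guide, and write $b=\beta/\tilde\sigma$ and $\varsigma=\sigma/\tilde\sigma$. The density of $(\hat b,U)$ is
$$
\phi(\hat b)\,\chi(U)\,\exp\bigl\{(b/\varsigma^2-\tilde\theta)^\top\Omega_\gamma^{-1}\hat b\bigr\}\;f\bigl(\hat b^\top\Omega_\gamma^{-1}\hat b+U\bigr)
$$
for some function $f$. Multiply by $\mathsf Q(x)$ and integrate, changing variables to $(b^x,U^x)$. This change has Jacobian one, preserves the argument of $f$, and has $\Omega_\gamma^{-1}\hat b=\Omega_\gamma^{-1}b^x-r^x$. By (11), $b^x\in G$ and $\underline\chi(U^x)>0$ imply $U>0$, so the new domain of integration is the same for every $x$.

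The probability of drawing $x$ is therefore proportional to
$$
\mathsf P(x)\exp\{-(b/\varsigma^2-\tilde\theta)^\top r^x\}.
$$
Given the guide and the event that some $x$ is drawn, the signs are thus independent, with log-odds $\ell+r_jb_j/\varsigma^2$. These are at most $\ell$ when $\beta_j\le0$. This is Assumption 1.

*Step 2: a good event.* Standard Gaussian and chi-square bounds give a constant $C_\gamma$ such that, once $\nu$ is large, the following hold with probability at least $1-\gamma$:
$$
\Bigl|\frac{\tilde\sigma}\sigma-1\Bigr|\le\frac\gamma3,\qquad |U-\nu|\le C_\gamma\sqrt\nu,\qquad |\hat\beta_j^{(i)}-\beta_j|\le C_\gamma\sigma\zeta_j\quad(i=1,2;\ j\in[p]).
$$
Work on this event. If $C$ is large, every $j$ with $\theta_j>0$ has $|\tilde\theta_j/\theta_j-1|\le\gamma$ and $\tilde\theta_j\ge\kappa\zeta_j$.

*Step 3: a plan exists.* By Lemma A1, there is $\gamma_0>0$, depending only on $\alpha$ and $\varepsilon$, such that
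$$
\mathcal C(\alpha-2\gamma_0,h)>(1+\varepsilon/2)N,\qquad h=(1-\gamma_0)\log N .
$$
Put $K=2\log(1/\gamma_0)$. Take a feasible $(a,r)$ and scale $a$ down so that $\sum_ja_j=(1+\varepsilon/2)N$. Then truncate each $r_j\theta_j$ at $K/2$. Constraint (10) is preserved, and (4) holds at level $\alpha-\gamma_0$.

The vectors $v_j=r_j\Omega^{1/2}\mathbf e_j$ have length at most one when $C$ is large. Apply Lemma A2 with $z_j=e^{-r_j\theta_j}$, and restrict $r$ to the resulting set $S$. Property (P2) follows from Step 2. We also have
$$
\bigl||S|-(1+\varepsilon/2)N\bigr|\le2\gamma N,\qquad 
\sum_{j\in S}e^{-r_j\tilde\theta_j}\le e^{\gamma K/2}\bigl\{(\alpha-\gamma_0)(1+\varepsilon/2)+\gamma\bigr\}N,
$$
which gives (P1) for small $\gamma$. Finally, (P3) holds as soon as
$$
(1+\gamma)^2(1-\gamma)^{-2}(1-\gamma_0)\log N\le(1-\gamma)\log(N/M).
$$
This is true for small $\gamma$ and large $N$.

*Step 4: any plan succeeds.* Let
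$$
\mathcal G=\{x:|x|\le(\alpha-\gamma/2)e^{-\ell}|S|\}.
$$
By (P1), $M\le e^{-\ell}|S|\le2M$. Under $\mathsf P$, the count $|x|$ has mean at most $(\alpha-\gamma)e^{-\ell}|S|$ and variance at most $2M$. Chebyshev's inequality gives $\mathsf P(\mathcal G)\ge1-8/(\gamma^2M)=1-\gamma$.

For $x\in\mathcal G$ we have $|x|\le2M$. When $N$ is large, the whole list then passes (2), and $|S|-|x|\ge N$ features are reported.

It remains to compare $\mathsf Q$ with $\mathsf P$ on $\mathcal G$. By (P2) and Step 2, a large $\kappa$ makes all the numbers $r_j|\hat b_j-\tilde\theta_j|$ and $r_jr_k|(\Omega_\gamma)_{jk}|$ at most $\eta/(8M^2)$. For $x\in\mathcal G$, this gives $b^x\in G$ and
$$
\log\frac{\phi(b^x)}{\phi(\hat b)}=-(\hat b-\tilde\theta)^\top r^x-\frac12(r^x)^\top\Omega_\gamma r^x\ge-\gamma .
$$
Since $(\log\chi)'(u)=(\nu-2-u)/(2u)$, the function $\log\chi$ varies by at most $\gamma$ on $[U-2B,U+2B]$ once $\nu/B^2$ is large. The condition on $n$ ensures this. By (11), $\underline\chi(U^x)\ge e^{-\gamma}\chi(U)$.

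Hence $\mathsf Q(\mathcal G)\ge(1-\gamma)^4$. The overall success probability is at least $(1-\gamma)^5$, which exceeds $1-\varepsilon$ for small $\gamma$. ∎

### A.4 Proof of Theorem 3

Put $J(\lambda)=\lambda\tanh(\lambda/2)$. For a sign with log-odds $\lambda$ and probabilities $\pi$ and $q=1-\pi$, put $\varrho(\lambda)=(w_+\pi-w_-q)_+$. This function is bounded and nondecreasing, and it vanishes for $\lambda\le\log(w_-/w_+)$, a positive number.

Multiply $\lambda\ge L+1-e^{L-\lambda}$ by $\pi$, multiply $-\lambda\ge1-L-e^{\lambda-L}$ by $q$, and add. The result is
$$
J(\lambda)\ge\pi(L+1-\alpha)-q(L-1+1/\alpha)=(1-\alpha)L\,(w_+\pi-w_-q).
$$
Thus, for $\lambda\ge0$,
$$
(1-\alpha)L\,\varrho(\lambda)\le J(\lambda), \tag{14}
$$
with equality only at $\lambda=0$ and $\lambda=L$.

Suppose the signs are independent given $V$, with log-odds $\lambda_j$. Set $\lambda_j=-\infty$ when $W_j=0$. With the sum taken over the first $i$ features, the process
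$$
(1+uw_+)^{R_i}(1-uw_-)^{A_i}\exp\Bigl\{-u\sum_j\varrho(\lambda_j)\Bigr\}
$$
is a supermartingale. By Ville's inequality, the logarithm of its maximum has mean at most one. A passing prefix has $A_i\le\alpha R_i$, so
$$
g(u)\,\mathbb E|\hat{\mathcal S}|\le1+u\,\mathbb E\sum_{j=1}^p\varrho(\lambda_j). \tag{15}
$$

**Part (a).** Let $t$ attain the minimum in the definition of $H$. When $c=1/2$, direct calculation gives $\Lambda(\pi_j,2\Delta_j)=J(\Delta_j)$. Applying Theorem 1 at $2t$ yields $\mathbb E\sum_jJ(\Delta_j)\le2t^\top\Sigma t$. By (14), the expectation on the right of (15) is at most $H$, which proves (7).

Since $w_+-\alpha w_-=1$, we have $g(u)=u+O_\alpha(u^2)$. The last claim follows by taking $u$ to be a small multiple of $(1+H)^{-1/2}$.

**Part (b).** Condition on $(\mathbf X+\tilde{\mathbf X})^\top\mathbf y$ and $|(\mathbf X-\tilde{\mathbf X})^\top\mathbf y|$. The nonzero knockoff signs are then independent, with log-odds $\pm\theta_j|(\mathbf X_j-\tilde{\mathbf X}_j)^\top\mathbf y|/\sigma$; in the signed filter the sign is $+$ (Barber and Candès, 2019; Li and Fithian, 2021). In both cases of the theorem, only features with $\theta_j>0$ contribute to (15).

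For such a feature, put $m_j=\theta_j\sqrt{s_j/2}$. The absolute value of the displayed log-odds is distributed as $2m_j|m_j+Z|$, where $Z$ is standard normal. Conditioning on $|m+Z|$ shows that $\mathbb EJ(2m|m+Z|)=2m^2$. Define
$$
\xi_\alpha=\sup_{m>0}\frac{(1-\alpha)L\;\mathbb E\,\varrho(2m|m+Z|)}{2m^2}.
$$
The ratio is continuous in $m$, and is strictly below one by (14). It tends to zero as $m\to0$, because $\varrho$ vanishes near zero, and as $m\to\infty$, because $\varrho$ is bounded. So $\xi_\alpha<1$.

Finally, (1) gives
$$
\sum_{j:\,\theta_j>0}2m_j^2\le\sum_js_jt_j^2\le2t^\top\Sigma t .
$$
The expectation on the right of (15) is therefore at most $\xi_\alpha H$. ∎

### A.5 Proof of Proposition 1

Let $P$ be the projection onto the part of $\mathbb R^n$ used by neither the guide nor earlier queries. Then $\Sigma'=\mathbf X^\top P\mathbf X$ equals $(1-\gamma)\Sigma$ minus the outer products of the earlier queries.

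For a feasible query $v$, we have $v^\top\Sigma'^{-1}v<1$, and $P$ has rank greater than $p$. Choose a unit vector $\mathbf u'$ in the range of $P$ that is orthogonal to the columns of $\mathbf X$. Put
$$
\mathbf u=P\mathbf X\Sigma'^{-1}v+(1-v^\top\Sigma'^{-1}v)^{1/2}\,\mathbf u' .
$$
This is a unit vector with $\mathbf X^\top\mathbf u=v$. By induction, given the past, $P\mathbf y\sim\mathcal N(P\mathbf X\beta,\sigma^2P)$. So each answer is conditionally $\mathcal N(v^\top\beta,\sigma^2)$.

Let $V$ consist of the guide and, for each queried feature, its vector of answers up to an overall sign. The queries made, the stopping times and $|\mathbf W|$ are all functions of $V$. Given the guide, the joint density of the answers is
$$
\exp\Bigl\{\sum_j\tilde\sigma\beta_jW_j/(\tilde\theta_j\sigma^2)\Bigr\}
$$
times a factor that these sign changes leave fixed. Given $V$, the signs are therefore independent, with log-odds $2\tilde\sigma\beta_j|W_j|/(\tilde\theta_j\sigma^2)$. These are at most zero when $\beta_j\le0$. ∎

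### A.6 Proof of Corollary 1

We use $\mathbf 1^\top\Sigma\mathbf 1=p/(1-\rho+\rho p)\le1/\rho$.

**Part (a).** Taking $t=\mu\mathbf 1$ gives $H\le N_{\rm fair}$. Now apply Theorem 3.

**Part (b).** Brownian motion with unit drift, started at zero, leaves $(-\lambda/2,\lambda/2)$ through the upper end with probability $1/(1+e^{-\lambda})$. Its mean exit time is $J(\lambda)/2$. At $\lambda=L$, the probability is $1/(1+\alpha)$ and the ratio of the two quantities is $2/\{(1-\alpha)L\}$.

Consider a walk with $\mathcal N(\delta^2,\delta^2)$ steps, stopped as in Algorithm 2. Let $\pi_*$ be its probability of ending above zero, and let $\tau_*$ be $\delta^2$ times its mean number of steps. By Donsker's theorem, we can choose $\lambda$ slightly above $L$, then $T\delta^2$ large, then $\delta$ small, so that
$$
\pi_*>\frac1{1+\alpha},\qquad \frac{\pi_*}{\tau_*}\ge\Bigl(1-\frac\varepsilon4\Bigr)\frac2{(1-\alpha)L}.
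$$
Take $\gamma=\varepsilon/4$.

Since $\mu^2/\log p\to\infty$, the guide ranks the $k$ true effects first with probability tending to one. Also $\tilde\sigma/\sigma\to1$, and $\tilde\theta_j/\mu\to1$ uniformly over these features, in probability. Given such a guide, and up to the first infeasible query, their walks are independent, with steps of mean and variance $\delta^2(1+o(1))$.

Let $d_j=\tau_j\delta^2/\tilde\theta_j^2$, where $\tau_j\le T$ counts the queries made for feature $j$. The queries satisfy the matrix condition for feasibility exactly when the largest eigenvalue of $\operatorname{diag}(d)^{1/2}\,\Omega\operatorname{diag}(d)^{1/2}$ is below $1-\gamma$. This eigenvalue lies between $\rho\sum_jd_j$ and $\rho\sum_jd_j+\max_jd_j$, and $\max_jd_j\to0$.

By the law of large numbers, the algorithm stops after
$$
(1+o_P(1))\,\frac{(1-\gamma)\mu^2}{\rho\tau_*}
$$
features. This is $o(k)$, so only true effects are visited and fewer than $\nu$ queries are used. The fraction of positive signs tends to $\pi_*>1/(1+\alpha)$, so the whole list passes. With probability tending to one, it contains at least $(1-\varepsilon/2)N_{\rm fair}$ true discoveries. This proves (b).

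**Parts (c) and (d).** We claim that
$$
\min\Bigl\{k,\ \frac{2h\mu^2}{\rho L^2}-\frac1\rho\Bigr\}\le\mathcal C(\alpha,h)\le\frac{2h\mu^2}{\rho L^2}. \tag{16}
$$

For the upper bound, (4) and Jensen's inequality give $\sum_ja_jr_j\mu\ge L\sum_ja_j$. Constraint (10) at $t=(2h\mu/L)\mathbf 1$ then gives
$$
h\sum_ja_j\le\sum_ja_j\Bigl(\frac{2h\mu r_j}L-h\Bigr)\le\frac{2h^2\mu^2}{\rho L^2}.
$$

For the lower bound, take $a_j=1$ and $r_j=L/\mu$ on a set $S$ of true effects, and zero elsewhere. Then (4) holds, and (5) reduces to $1-\rho+\rho|S|\le2h\mu^2/L^2$. This proves (16).

For $N=(1\pm\varepsilon)N_{\rm all}$ we have $\log N\sim2\log\mu$, so (16) gives $\mathcal C_N\sim N_{\rm all}$. Moreover, $(N\log N)^2=O(\mu^4\log^4\mu)$ and $\mu/\zeta_j\to\infty$. Both parts now follow from Theorem 2, applied with $\varepsilon/3$ in place of $\varepsilon$. ∎
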